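# The Exact Small-Noise Error of Feedforward-Feedback Planning at Postures with a Drifting Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berret and Jean choose a feedforward command by minimizing its deterministic cost plus the LQG cost of the feedback that will track it. We ask how the value of this reduced problem compares with the true optimum when the plan is what gives feedback its authority. We consider smooth control-affine systems with quadratic costs, a noise-free and linearly controllable actuated state, and one further coordinate. This coordinate diffuses with intensity $\varepsilon$, does not affect the dynamics, and is seen through noisy, lagged linear sensors. It can be moved only at second order, at finite prices $\kappa_+$ and $\kappa_-$ per unit displacement in the two directions. Let $\varepsilon\to0$ on horizons much longer than $\varepsilon^{-2/3}$, and remove the estimation variance common to both problems. We prove that the ratio of the reduced value to the true value tends to
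$$\left(\frac{12\,\kappa_+\kappa_-}{(\kappa_++\kappa_-)^2}\right)^{1/3}.$$
The reduction therefore overestimates the optimum by at most $3^{1/3}$ in this limit, but can underestimate it by any factor. For driftless nilpotent systems of step two with $m$ inputs, several drifting coordinates, and isotropic noise and weights, the ratio is asymptotically between $1$ and $O((\log m)^{1/3})$, and this order is attained.

## Introduction

Neighboring optimal control first computes a deterministic plan and then designs a linear feedback around it [2]. Berret and Jean [1] let the second step influence the first. Using statistical linearization [3, 4], they reduce a partially observable stochastic problem to the minimization of a functional $\mathcal J^*_{app}$, the sum of the cost of a plan and the Linear-Quadratic-Gaussian (LQG) cost along it. Their planner will thus pay for a command that makes disturbances cheaper to reject, such as muscle co-contraction.

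This freedom matters most when feedback has no first-order effect at rest. A stationary unicycle cannot correct a lateral error by linear feedback, whereas a rocking one can. Moving in order to make the linearization controllable is Coron's return method [5], and $\mathcal J^*_{app}$ assigns a price to it. Is that price right?

Existing guarantees do not answer this question. Small-noise near-optimality results [6, 7] and the error estimates for statistical linearization [4] concern a fixed horizon, whereas the closed loop here relaxes more and more slowly as the noise vanishes. Recent bounds under partial observation [8, 9] concern certainty-equivalent and open-loop policies. The long-run small-noise analysis of [10] assumes full actuation. To our knowledge, the value of the reduced problem has not been determined at a posture whose linearization cannot be stabilized.

We determine this value and compare it with the optimum over all admissible controls. With one drifting coordinate, the reduced problem depends on the geometric mean of the two prices of displacement, and the true problem on their arithmetic mean. We identify the discarded term responsible for the difference, and then treat several drifting coordinates in the driftless nilpotent case of step two. For the true problem, the proof reduces the system to the classical singular control of Brownian motion [11], whose two-thirds power law is familiar from tracking with proportional costs [12]. The factor $3$ in our ratio is akin to the one between periodic and event-triggered control [13].

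## Results

### Planning with one drifting coordinate

**Problem formulation and hypotheses.** Let $q\in\mathbb R^n$ be the actuated state, $u\in\mathbb R^m$ the control and $\theta\in\mathbb R$ the drifting coordinate. Writing $X=(q,u)$, we consider
$$\dot q_t=f(X_t),\quad q_0=0,\qquad d\theta_t=g(X_t)\,dt+\varepsilon\,dw_t .$$
The coordinate $\theta$ is observed through lagged sensors as in [1],
$$dz_t=\Delta^{-1}(\theta_t\mathbf 1-z_t)\,dt+\Gamma\,dw^z_t,\qquad dy_t=z_t\,dt+H\,dv_t .$$
The Wiener processes are independent, $\Delta$ is positive diagonal and $H$ is invertible. The constant matrices $\Delta,\Gamma,H$ may depend on $\varepsilon$ in any way. The uncontrolled $(\theta,z)$ system is detectable, so its Kalman filter has a stationary error covariance $P$. We take $(\theta_0,z_0)\sim\mathcal N(0,P)$, independent of the noises. The cost is
$$\mathbb J(u)=\mathbb E\int_0^T\big(\ell(X_t)+\theta_t^2\big)dt,\qquad \ell(X)=q^\top Qq+u^\top Ru,\quad Q,R\succ0 .$$

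A control is *admissible* if it is square integrable, $q$ does not explode, and it is progressively measurable for the filtrations of both $y$ and the uncontrolled output. This is the usual convention for avoiding circularity [14]. It covers the policies of [1] whenever their closed loop is well defined with finite cost. We assume the following.

- **(H1)** The maps $f,g$ are smooth, affine in $u$ and vanish at $X=0$. The pair $(A,B)=f'(0)$ is controllable.
- **(H2)** $g'(0)=0$. We denote by $F$ the quadratic part of $g$ at $0$.

A *stroke* is a bounded control, on some interval $[0,\tau]$, that steers $\dot q=Aq+Bu$ from $0$ back to $0$. The prices of displacement are
$$\kappa_\pm=\inf\Big\{\int_0^\tau\ell(X)\,dt\ :\ \text{strokes with }\int_0^\tau F(X)\,dt=\pm1\Big\}.$$
They are analogous to the inverse efficiencies of small swimming strokes [15], and they are positive because $\ell$ is definite.

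- **(H3)** Both prices are finite.

**The two values.** The control shifts $(\theta,z,y)$ by known quantities. Hence $\theta_t$ differs from its conditional mean $\hat\theta_t$ by an independent error of variance $P_{\theta\theta}$, and
$$d\hat\theta_t=g(X_t)\,dt+\varepsilon\,d\beta_t,\qquad\hat\theta_0=0,\tag{1}$$
where $\beta$ is a Brownian motion built from the innovations. Its coefficient is $\varepsilon$ because the $\theta\theta$ entry of the stationary Riccati equation equates the quadratic variation rates of $\theta$ and $\hat\theta$. With the notation $\langle a\rangle=T^{-1}\int_0^T\mathbb E a_t\,dt$, the *true value* is
$$V=\frac1T\inf_u\mathbb J(u)-P_{\theta\theta}=\inf_u\,\langle\ell(X)+\hat\theta^2\rangle .$$

A *design* consists of a deterministic plan $\bar u\in L^2$, with noise-free trajectory $(\bar X,\bar\theta)$, and an admissible control $\delta u$ for the linearization along it. The same filtering argument gives
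$$\delta\dot q=f'(\bar X)\,\delta X,\qquad d\,\delta\hat\theta=g'(\bar X)\,\delta X\,dt+\varepsilon\,d\beta,\tag{2}$$
with zero initial data. Its feedforward effort, feedback effort and variance are
$$C_{\rm ff}=\langle\ell(\bar X)\rangle,\qquad C_{\rm fb}=\langle\ell(\delta X)\rangle,\qquad Z=\langle\delta\hat\theta^2\rangle .$$
As shown in [1], $\mathcal J^*_{app}(\bar u)$ is the deterministic cost of $\bar u$ plus the optimal LQG cost along it. The *reduced value* is therefore
$$V_{app}=\frac1T\inf_{\bar u}\mathcal J^*_{app}(\bar u)-P_{\theta\theta}=\inf_{\rm designs}\big(C_{\rm ff}+C_{\rm fb}+Z+\langle\bar\theta^2\rangle\big).$$

All limits below are taken as
$$\varepsilon\to0,\qquad T=T(\varepsilon),\qquad\varepsilon^{2/3}T\to\infty.\tag{3}$$
If $\Delta$ is fixed and $\Gamma,H$ are proportional to $\varepsilon$, the subtracted term $P_{\theta\theta}$ is $O(\varepsilon^2)$ and is negligible in what follows.

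**Reduced value versus true value.**

**Theorem 1.** *Under (H1)–(H3) and (3),*
$$V_{app}\sim3\Big(\frac{\sqrt{\kappa_+\kappa_-}}4\Big)^{2/3}\varepsilon^{4/3},\qquad\frac{V_{app}}V\longrightarrow\Big(\frac{12\,\kappa_+\kappa_-}{(\kappa_++\kappa_-)^2}\Big)^{1/3}.$$

All proofs are in Methods. Classical neighboring optimal control stays at rest and pays $\varepsilon^2T/2\gg\varepsilon^{4/3}$. The reduced problem does much better and finds the correct order of the optimal cost. Its constant is too large by the factor $3^{1/3}$ when the prices are equal. When one price exceeds $5+2\sqrt6\approx9.9$ times the other, it predicts a cost that no admissible control can achieve.

**What the reduction leaves out.** The next result describes the solutions of the reduced problem.

**Theorem 2.** *Under (H1)–(H3) and (3), every family of designs of cost $O(\varepsilon^{4/3})$ satisfies*
$$C_{\rm ff}\,C_{\rm fb}\,Z\ge(1-o(1))\,\frac{\kappa_+\kappa_-}{16}\,\varepsilon^4 .\tag{4}$$
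*If its cost is $(1+o(1))V_{app}$, then each of $C_{\rm ff}$, $C_{\rm fb}$ and $Z$ is asymptotic to $V_{app}/3$, and*
$$\langle F(\delta X)\rangle=\Big(\frac1{\kappa_+}-\frac1{\kappa_-}+o(1)\Big)\frac{V_{app}}3 .\tag{5}$$

An optimal plan thus spends one third of the cost on giving feedback its authority, whatever the sensory noise and lag. The left side of (5) is the mean drift that the feedback fluctuations generate through $F$. Statistical linearization discards it. For unequal prices it has order $\varepsilon^{4/3}$, which is also the order of the restoring drift.

One can ask what linear feedback achieves when this term is counted. Let $V_{\rm aff}$ be defined as $V$, but over admissible controls that are affine in the innovations. This means that $u_t-\mathbb Eu_t$ lies in the closed linear span of the innovations up to time $t$.

**Theorem 3.** *Assume (H1)–(H3) and (3), with $f$ linear and $g=F$. Then $V_{\rm aff}/V\to3^{1/3}$. In particular, $V_{\rm aff}\sim V_{app}$ if and only if $\kappa_+=\kappa_-$.*

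### Planning with several drifting coordinates

Let $\Omega_1,\dots,\Omega_k$ be linearly independent skew-symmetric $m\times m$ matrices, and consider
$$\dot q=u\in\mathbb R^m,\quad q_0=0,\qquad d\theta_j=q^\top\Omega_ju\,dt+\varepsilon\,dw_j,\quad 1\le j\le k,\tag{6}$$
with running cost $|q|^2+|u|^2+|\theta|^2$. Each $\theta_j$ has its own independent noise and sensors of the above form. We define $V$ and $V_{app}$ by subtracting the total estimation variance. For $N\succeq0$ put $M(N)_{ij}=\operatorname{tr}(\Omega_iN\Omega_j^\top)$, and let
$$\Lambda=\min_{N\succeq0}\ \big(\operatorname{tr}N+\operatorname{tr}M(N)^{-1/2}\big),$$
where the last trace is $+\infty$ if $M(N)$ is singular.

**Theorem 4.** *For each system (6), under (3), we have $V_{app}\sim\Lambda\varepsilon^{4/3}$ and*
$$1\le\liminf\frac{V_{app}}V\le\limsup\frac{V_{app}}V\le6\big(1+\sqrt{2\log(8m)}\big)^{2/3}.$$
*For every $k$ there is such a system with $m=2^{k+1}$ and $\liminf V_{app}/V\ge0.4\,k^{1/3}$.*

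In this class the predicted cost is always asymptotically achievable, and the worst overestimate has order exactly $(\log m)^{1/3}$.

### Application to two holding tasks

**A unicycle with lateral slip.** Let $q_1$ be the forward position, $q_2$ the heading and $\theta$ the lateral position. Then $f=(u_1\cos q_2,u_2)$ and $g=u_1\sin q_2$. Take $\ell=|X|^2$. Along a stroke,
$$\Big|\int F\Big|=\frac12\Big|\int(q_2u_1-q_1u_2)\Big|\le\frac14\int\ell,$$
and many turns around a circle at unit frequency approach equality in either direction. Hence $\kappa_\pm=4$, $V_{app}\sim3\varepsilon^{4/3}$ and $V\sim3^{2/3}\varepsilon^{4/3}$.

**Two antagonists with quadratic recruitment.** Let activations obey $t_a\dot q=u-q$ in $\mathbb R^2$, and let them drive a viscous joint through $g=\lambda_+q_1^2-\lambda_-q_2^2$, with $\lambda_\pm>0$. Take $\ell=|X|^2$ and leave the inputs unconstrained. Along a stroke $\int\ell=\int(2|q|^2+t_a^2|\dot q|^2)$, so $\kappa_\pm=2/\lambda_\pm$. As the strength ratio varies, the limit in Theorem 1 takes every value in $(0,3^{1/3}]$.

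**Remark 5.** The effect of (5) is easy to see when activation is instantaneous. Take $g=u_1^2/\kappa_+-u_2^2/\kappa_-$ and $\ell=|u|^2$, a case outside (H1) that can be computed directly. Around a constant co-contraction with $g(\bar u)=0$, the stationary LQG feedback is $\delta u=-\hat\theta\,\nabla g(\bar u)/\mu$, where $\mu=|\nabla g(\bar u)|$. The actual closed loop is
$$d\hat\theta=\Big(-\mu\hat\theta+\big(\tfrac1{\kappa_+}-\tfrac1{\kappa_-}\big)\hat\theta^2\Big)dt+\varepsilon\,d\beta .$$
The stationary reduced cost is $\kappa_+\kappa_-\mu^2/4+\varepsilon^2/\mu$. At its minimum, and for unequal prices, the drift has an unstable zero at $2\sqrt{\kappa_+\kappa_-}/|\kappa_+-\kappa_-|$ predicted standard deviations from the target. This number does not grow as the noise vanishes.

## Discussion

For the systems studied here, including the feedback cost in the planning stage recovers the correct order of the optimal cost. With one drifting coordinate, the remaining error factors as
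$$3^{1/3}\times\Big(\frac{2\sqrt{\kappa_+\kappa_-}}{\kappa_++\kappa_-}\Big)^{2/3}.$$
The first factor is the cost of acting in proportion to the error instead of waiting for a threshold. The second is an error of the approximation. The linearized model sends most of the feedback through the cheaper direction and ignores the resulting bias. The controller in the proof of Theorem 3 removes this bias by modulating the two opposing strokes in equal proportion. None of this conflicts with error estimates on a fixed horizon.

Our proofs use the absence of noise on $q$, the independence of the dynamics from $\theta$, and unconstrained inputs. Theorem 4 also uses isotropy. Finally, the policies of [1] are affine in an estimate propagated by the nonlinear drift, so they need not be affine in the innovations. Their true cost, less $P_{\theta\theta}$ per unit time, is at least $V$, but we have not determined its infimum.

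## Methods

**Conventions.** Put $s=\varepsilon^{2/3}$, so that $\varepsilon^2=s^3$ and $sT\to\infty$. Constants $C$ do not depend on $\varepsilon$. In lower bounds we may assume that the cost is $O(s^2)$. In upper bounds we round $T$ up to a whole number of cycles, at a relative error $o(1)$.

Let $L=\min(\sqrt{T/s},s^{-5/4})$. Then $sL\to\infty$, $L/T\to0$ and $s^{3/2}L\to0$. Given a closed set $\mathcal B\supset\{0,T\}$, define
$$\zeta(t)=\min\big(1,\operatorname{dist}(t,\mathcal B)/L\big),\qquad[a]=\langle\zeta a\rangle .$$
For a deterministic absolutely continuous function $a$, integration by parts gives
$$\langle|a|\mathbf 1_{\zeta>0}\rangle=O(s)\quad\Longrightarrow\quad[\dot a]=O(s/L)=o(s^2).\tag{7}$$
Unless stated otherwise $\mathcal B=\{0,T\}$, and then $[1]\to1$.

**Two preliminary results.** For a quadratic form $h(q)$, write $\mathcal Dh(X)=\nabla h(q)\cdot(Aq+Bu)$. The first lemma says that, to second order and up to time derivatives, every system of our class is a pair of antagonists.

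**Lemma 6.** *There are nonnegative quadratic forms $W_\pm(X)$ and quadratic forms $h_1(q),h_2(q)$ such that*
$$F=W_+-W_-+\mathcal Dh_1,\qquad\ell=\kappa_+W_++\kappa_-W_-+\mathcal Dh_2 .$$

*Proof.* We use the Kalman–Yakubovich–Popov lemma [16]. Let $(A,B)$ be controllable, and let $G$ be a real quadratic form whose Hermitian extension is nonnegative whenever $i\omega q=Aq+Bu$ with $\omega\in\mathbb R$. Then $G+\mathcal Dh\ge0$ for some real quadratic form $h$.

The forms $G_+=\ell+\kappa_-F$ and $G_-=\ell-\kappa_+F$ have nonnegative integrals along all strokes. If $i\omega q=Aq+Bu$, the real and imaginary parts of $e^{i\omega t}X$ are trajectories. Follow each for a long time and join its ends to $0$ at bounded cost. This shows that $G_\pm$ satisfy the frequency condition, so $G_\pm+\mathcal Dh_\pm\ge0$ for some $h_\pm$. The forms $W_\pm=(G_\pm+\mathcal Dh_\pm)/(\kappa_++\kappa_-)$ have the required properties. ∎

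Put $\tilde g=g-\nabla h_1\cdot f$. This function is affine in $u$ and has quadratic part $W=W_+-W_-$. Using the same letter for a quadratic form and its bilinear form, we have, for $|q|\le1$,
$$|\tilde g(X)-W(X)|\le C|q||X|^2,\qquad|\tilde g'(X)\delta X-2W(X,\delta X)|\le C|q||X||\delta X| .\tag{8}$$

**Lemma 7.** *Let $c_\pm>\kappa_\pm$. There are $\tau,a_0>0$ and smooth families $U_\pm(a)\in L^\infty([0,\tau])$, $|a|\le a_0$, with $U_\pm(0)=0$, whose nonlinear trajectories $X_\pm(a)$ start and end at $q=0$ and satisfy*
$$\int g(X_\pm)=\pm a^2,\qquad\int\ell(X_\pm)\le c_\pm a^2,\qquad\int\ell(\partial_aX_\pm)\le c_\pm .$$
*If $f$ is linear and $g=F$, one can take $U_\pm$ linear and defined for all real $a$.*

*Proof.* Choose strokes $u_\pm$ with $\int F=\pm1$ and $\int\ell<c_\pm$, extended by zero to a common duration. By controllability and the implicit function theorem, $bu_\pm$ has a smooth correction of size $O(b^2)$ that returns the nonlinear system to $0$. The displacement is a smooth function $\pm b^2(1+O(b))$. Reparametrize so that it equals $\pm a^2$. The inequalities follow by continuity. In the linear-quadratic case no correction is needed. ∎

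**Upper bound on the reduced value.** Fix $c_\pm>\kappa_\pm$ and set
$$\gamma=\Big(\frac{c_+c_-}{16}\Big)^{1/3},\qquad a^2=\frac{2\tau\gamma s^2}{c_++c_-},\qquad b^2=\frac{2\tau c_+c_-}{c_++c_-},\qquad a,b>0.$$
The plan repeats $U_+(a)$ followed by $U_-(a)$. Then $\bar\theta=O(s^2)$ and $C_{\rm ff}\le\gamma s^2$.

Let $Y_j$ be the value of $\delta\hat\theta$ at the start of cycle $j$. On the two halves of this cycle use
$$\delta u=-\frac b{c_+}Y_j\,\partial_aU_+(a),\qquad\delta u=\frac b{c_-}Y_j\,\partial_aU_-(a).$$
The derivatives $\partial_aX_\pm$ solve the linearized equation, return to $\delta q=0$, and produce displacements $\pm2a$. Hence
$$Y_{j+1}=(1-\tau s/\gamma)Y_j+\varepsilon\xi_j,\qquad\xi_j\sim\mathcal N(0,2\tau)\text{ independent},\tag{9}$$
and $\sup_j\mathbb EY_j^2\le(1+o(1))\gamma s^2$. The choice of $b$ gives $C_{\rm fb}\le\sup_j\mathbb EY_j^2$. Within a cycle, $\delta\hat\theta-Y_j$ is $o(s)$ in $L^2$, so $Z\le(1+o(1))\gamma s^2$. Letting $c_\pm\downarrow\kappa_\pm$ yields
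$$\limsup V_{app}/s^2\le3(\kappa_+\kappa_-/16)^{1/3}.\tag{10}$$

**Lower bound on the reduced value and proof of Theorem 2.** Consider any family of designs of cost $O(s^2)$.

*Step 1: removing large excursions.* Divide $[0,T]$ into intervals of length between $1$ and $2$, and put $r=s^{1/4}$. Call an interval $I$ *quiet* if $\int_I|\bar X|^2\le r^2$. There are $O(Ts^{3/2})$ other intervals. Let $\mathcal B$ be the union of their closures with $\{0,T\}$. The set $\{\zeta<1\}$ has measure $O(L+LTs^{3/2})=o(T)$, so $[1]\to1$.

A quiet interval contains a time at which $|\bar q|\le r$. Since $|f(X)|\le C|X|$ for $|q|\le1$, we get $\sup_I|\bar q|\le Cr$. On $I$ we then have $|\delta\dot q|\le C(1+|\bar u|)|\delta q|+C|\delta u|$. Apply Gronwall's inequality pathwise, forward and backward from a minimum point of $|\delta q|$. It gives $\sup_I|\delta q|^2\le C\int_I|\delta X|^2$, and therefore
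$$\int_I|\bar u||\delta q|^2\le Cr\int_I|\delta X|^2.\tag{11}$$

*Step 2: balance relations.* For any quadratic form $h$, on quiet intervals,
$$\tfrac d{dt}h(\bar q)=\mathcal Dh(\bar X)+O(r|\bar X|^2),\qquad\tfrac d{dt}h(\delta q)=\mathcal Dh(\delta X)+O(r|\delta X|^2+|\bar u||\delta q|^2).$$
By (7) and (11), both $[\mathcal Dh(\bar X)]$ and $[\mathcal Dh(\delta X)]$ are $o(s^2)$. Set $e_\pm=[W_\pm(\bar X)]$ and $d_\pm=[W_\pm(\delta X)]$. Lemma 6 gives, up to $o(s^2)$,
$$\begin{aligned}\kappa_+e_++\kappa_-e_-&=[\ell(\bar X)]\le C_{\rm ff},&\qquad e_+-e_-&=[F(\bar X)],\\ \kappa_+d_++\kappa_-d_-&=[\ell(\delta X)]\le C_{\rm fb},&d_+-d_-&=[F(\delta X)].\end{aligned}\tag{12}$$
Moreover $\dot{\bar\theta}=F(\bar X)+O(r|\bar X|^2)$ on quiet intervals, and $\langle|\bar\theta|\rangle=O(s)$. Thus (7) gives
$$e_+-e_-=o(s^2).\tag{13}$$

*Step 3: a test process.* As in stochastic convex duality [17], we test the dynamics against a trial costate. Fix $\nu>0$ and let
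$$dp=-\nu s\,p\,dt+\sqrt{2\nu s}\,d\beta,\qquad p_0=0,$$
so that $\mathbb Ep_t^2\le1$. The process $\phi=\delta\hat\theta-\nabla h_1(\bar q)\cdot\delta q$ satisfies $d\phi=\tilde g'(\bar X)\delta X\,dt+\varepsilon\,d\beta$. On quiet intervals it differs from $\delta\hat\theta$ by $O(r|\delta q|)$. Itô's formula gives
$$\tfrac d{dt}\mathbb E(p\phi)=\mathbb E\big(p\,\tilde g'(\bar X)\delta X\big)-\nu s\,\mathbb E(p\phi)+s^2\sqrt{2\nu}.$$
Because $\bar X$ is deterministic and $W_\pm\ge0$, the Cauchy–Schwarz inequality yields
$$\big|[p\,W_\pm(\bar X,\delta X)]\big|\le[p^2W_\pm(\bar X)]^{1/2}\,d_\pm^{1/2}\le\sqrt{e_\pm d_\pm}.$$
Using (7) and (8), we obtain
$$s^2\sqrt{2\nu}\le\nu s\sqrt Z+2\sqrt{e_+d_+}+2\sqrt{e_-d_-}+o(s^2).$$

*Step 4: conclusion.* Pass to any subsequence on which all these quantities, divided by $s^2$, converge. Keep the same letters for the limits. Optimizing over $\nu$ shows that $Z>0$ and
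$$\frac1{2\sqrt Z}\le2\sqrt{e_+d_+}+2\sqrt{e_-d_-}.\tag{14}$$
By (12) and (13), $e_+=e_-\le C_{\rm ff}/(\kappa_++\kappa_-)$. Also
$$\big(\sqrt{d_+}+\sqrt{d_-}\big)^2\le\frac{\kappa_++\kappa_-}{\kappa_+\kappa_-}(\kappa_+d_++\kappa_-d_-)\le\frac{\kappa_++\kappa_-}{\kappa_+\kappa_-}\,C_{\rm fb}.\tag{15}$$
Squaring (14) now proves (4). The arithmetic-geometric mean inequality and (10) give the formula for $V_{app}$ in Theorem 1.

For asymptotically optimal designs all these inequalities are equalities. Hence $C_{\rm ff}=C_{\rm fb}=Z$. Equality in (15) makes $d_\pm$ proportional to $\kappa_\pm^{-2}$, with $\kappa_+d_++\kappa_-d_-=C_{\rm fb}$. It follows that $d_+-d_-=(1/\kappa_+-1/\kappa_-)C_{\rm fb}$. It also follows from (12) that $\langle(1-\zeta)\ell(\delta X)\rangle=o(s^2)$. Since $|F|\le C\ell$, the weight can be removed from $[F(\delta X)]$, which proves (5). ∎

**The true value and end of the proof of Theorem 1.** It remains to prove that
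$$V\sim\rho^2s^2,\qquad\rho^3=\tfrac38(\kappa_++\kappa_-).\tag{16}$$
We use the potential of the scalar singular control problem [11]. Define $\varphi$ by $\varphi''(x)=2(\rho^2-x^2)_+$, $\varphi'(-\rho)=-\kappa_+$ and $\varphi(0)=0$. Then $\varphi'(\rho)=\kappa_-$, and
$$-\kappa_+\le\varphi'\le\kappa_-,\qquad\tfrac12\varphi''+x^2\ge\rho^2.\tag{17}$$

*Lower bound.* Multiply $\varphi'$ by a smooth cutoff that equals $1$ on a sufficiently large interval and has slope at most $2$. Integrating gives a bounded $C^2$ function $\psi$ that still satisfies (17).

Choose a smooth $\chi(q)\in[0,1]$ equal to $1$ for $|q|\le s^{1/4}$ and to $0$ for $|q|\ge s^{1/8}$, with $|q||\nabla\chi|\le C/|\log s|$. Set
$$\vartheta=\hat\theta-h_1(q),\qquad\Phi=\chi(q)\big(s\psi(\vartheta/s)-h_2(q)\big).$$
By (1), the Itô drift of $\Phi$ is
$$\mathcal L\Phi=\chi\big(\psi'\tilde g-\nabla h_2\cdot f+\tfrac12s^2\psi''\big)+(\nabla\chi\cdot f)(s\psi-h_2).$$
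The following estimates are uniform in $(X,\hat\theta)$.

- Where $\nabla\chi\neq0$ we have $s\le|q|^2$, so the last term is $o(1)\ell$.
- Where $\chi>0$, Lemma 6, (8) and (17) give
$$\ell+\psi'\tilde g-\nabla h_2\cdot f\ge(\kappa_++\psi')W_++(\kappa_--\psi')W_--o(1)\ell\ge-o(1)\ell .$$
- Where $\chi>0$, we also have $\frac12s^2\psi''\ge\rho^2s^2-\vartheta^2$ and $\vartheta^2\le\hat\theta^2+o(1)(\hat\theta^2+\ell)$.
- Where $\chi<1$, we have $\ell\ge s^{1/2}/C\ge\rho^2s^2$ for small $s$.

Together they give $(1+o(1))(\ell+\hat\theta^2)+\mathcal L\Phi\ge\rho^2s^2$. The martingale part of $\Phi$ has a bounded integrand, and $|\Phi|\le C(s+|q|^2)$. Hence $[\mathcal L\Phi]=o(s^2)$ by (7), and $V\ge(1-o(1))\rho^2s^2$.

*Upper bound.* Define $\rho$ and $\varphi$ with $c_\pm>\kappa_\pm$ in place of $\kappa_\pm$, and put $\Psi(x)=s\varphi(x/s)$. Let $Y_j=\hat\theta_{j\tau}$, let $\Pi_j$ be its projection on $[-\rho s,\rho s]$, and let $D_j=|Y_j-\Pi_j|$. During block $j$, use Lemma 7 to move toward $\Pi_j$ by $\min(D_j,a_0^2)$. Denote the noise-free endpoint by $Y_j'$, so that $Y_{j+1}=Y_j'+\varepsilon\xi_j$ with $\xi_j\sim\mathcal N(0,\tau)$.

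We have $D_{j+1}\le(D_j-a_0^2)_++\varepsilon|\xi_j|$. Thus $(D_j-a_0^2)_+/\varepsilon$ is stochastically dominated by the supremum of a random walk with steps $|\xi_j|-a_0^2/\varepsilon$. For small $\varepsilon$ this supremum has a uniformly bounded second moment. Consequently $\sup_j\mathbb ED_j^2=O(\varepsilon^2)$, and throughout block $j$ we have $\mathbb E\hat\theta_t^2=\mathbb E\Pi_j^2+o(s^2)$.

The effort in the block is at most $\Psi(Y_j)-\Psi(Y_j')$, because $\Psi$ has slopes $-c_+$ and $c_-$ outside $[-\rho s,\rho s]$. Since $\varphi''$ is Lipschitz, Taylor's formula gives
$$\mathbb E\Psi(Y_{j+1})-\mathbb E\Psi(Y_j')=\tau(\rho^2s^2-\mathbb E\Pi_j^2)+O(s^{5/2}).$$
The expected cost of the block is therefore at most
$$\mathbb E\Psi(Y_j)-\mathbb E\Psi(Y_{j+1})+\tau\rho^2s^2+o(s^2).$$
Sum over blocks, use $\mathbb E|\Psi(Y_j)|=O(s)=o(Ts^2)$, and let $c_\pm\downarrow\kappa_\pm$. This proves (16). Dividing the two asymptotic formulas proves Theorem 1. ∎

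**Proof of Theorem 3.** Put $\bar\kappa=(\kappa_++\kappa_-)/2$. For an affine control, let $\bar X=\mathbb EX$ and $\delta X=X-\bar X$, and define $\delta\hat\theta$ by (2). Then, exactly,
$$\hat\theta_t=\delta\hat\theta_t+\int_0^t\big(F(\bar X)+F(\delta X)\big).$$
The first term is odd in the innovations and the second is even. The cost is therefore at least $C_{\rm ff}+C_{\rm fb}+Z+\langle(\mathbb E\hat\theta)^2\rangle$.

The derivation of (12) and (14) did not use $\bar\theta$, so both remain valid. Applying (7) to $\mathbb E\hat\theta$ replaces (13) by the limiting relation $e_++d_+=e_-+d_-$. The limiting cost, divided by $s^2$, is thus at least
$$\bar\kappa(e_++d_++e_-+d_-)+Z\ge\frac{\bar\kappa}{2\sqrt Z}+Z\ge3(\bar\kappa/4)^{2/3}=3^{1/3}\rho^2 .$$

For the upper bound, let $\bar c=(c_++c_-)/2$, $\gamma=(\bar c/4)^{2/3}$, $b=\sqrt{\tau/\bar c}$ and $a=bs\sqrt\gamma$. In cycle $j$, use $U_+(a-bY_j)$ and then $U_-(a+bY_j)$, where $Y_j=\hat\theta_{2j\tau}$. The quadratic terms cancel and the displacement is exactly $-4abY_j$. Hence (9) holds, and the control is affine in the innovations.

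The expected effort per unit time is at most $\gamma s^2+\sup_j\mathbb EY_j^2$. Within a cycle, $\hat\theta-Y_j$ is $o(s)$ in $L^2$ because $Y_j$ is Gaussian. The cost is therefore at most $(3+o(1))\gamma s^2$. Let $c_\pm\downarrow\kappa_\pm$. ∎

**Proof of Theorem 4.** Equations (1) and (2) hold with a standard $k$-dimensional $\beta$. Linear independence gives $M(I)\succ0$, and the function defining $\Lambda$ is coercive and lower semicontinuous. Let $N$ be a minimizer. After an orthogonal change of the $\hat\theta$ coordinates,
$$M(N)=\operatorname{diag}(\mu_j^2),\qquad0<\mu_1\le\dots\le\mu_k.$$
Put $S=\sum_j\mu_j^{-1}$ and $\sigma_j=\sqrt2\,\mu_j^{-3/2}$. Varying $N$ by scaling and by adding nonnegative matrices gives
$$\operatorname{tr}N=\tfrac12S,\qquad\Lambda=\tfrac32S,\qquad\sum_j\sigma_j^2\,\Omega_j^\top\Omega_j\preceq4I.\tag{18}$$

*Step 1: an exactly linear closed loop.* Given $\eta>0$, choose smooth $\alpha_1,\alpha_2$ on some $[0,\tau]$, vanishing at both ends, with
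$$\int(\alpha_1\dot\alpha_2-\alpha_2\dot\alpha_1)=1,\qquad\int(\alpha_i^2+\dot\alpha_i^2)\le1+\eta .$$
Long normalized truncations of cosine and sine will do. For $a,b\in\mathbb R^m$, the loop $q=\alpha_1a+\alpha_2b$ satisfies
$$q^\top\Omega_j\dot q=(\alpha_1\dot\alpha_2-\alpha_2\dot\alpha_1)\,a^\top\Omega_jb .$$
This is linear in $b$, so linearization about $b=0$ is exact.

Write $N=\sum_{l=1}^mn_ln_l^\top$. A cycle consists of $m$ loops with
$$a_l=s\sqrt{m\tau}\,n_l,\qquad b_l=-\sqrt{m\tau}\sum_j\mu_j^{-1}Y_j\,\Omega_j^\top n_l,$$
where $Y\in\mathbb R^k$ now denotes the estimate at the start of the cycle. The cycle displaces coordinate $j$ by $-sm\tau\mu_jY_j$. As in (9), $\mathbb E|Y|^2\le(1+o(1))s^2S/2$. Since $Y$ is centered, the expected effort per unit time is at most $(1+\eta)(s^2\operatorname{tr}N+\mathbb E|Y|^2)$. Letting $\eta\downarrow0$ shows that both $V$ and $V_{app}$ are at most $(1+o(1))\Lambda s^2$.

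*Step 2: a common lower bound.* Fix $\nu>0$ and let
$$dG_j=-\nu s\mu_jG_j\,dt+\sqrt{2\nu s\mu_j}\,d\beta_j,$$
with $G_0$ standard Gaussian and independent of everything else. This process is stationary, with generator $\nu s\mathcal A$, where $\mathcal A=\sum_i\mu_i(\partial_i^2-x_i\partial_i)$.

Let $p:\mathbb R^k\to\mathbb R^k$ be smooth with bounded first and second derivatives. Let $\vartheta$ denote $\hat\theta$ or $\delta\hat\theta$, and write $d\vartheta=v\,dt+\varepsilon\,d\beta$. Suppose that the expected effort rate is at least $-\mathbb E(p(G)\cdot v)$ at almost every time. Itô's formula gives
$$\tfrac d{dt}\mathbb E(p\cdot\vartheta)=\mathbb E(p\cdot v)+\nu s\,\mathbb E(\mathcal Ap\cdot\vartheta)+s^2\sum_j\sqrt{2\nu\mu_j}\,\mathbb E\partial_jp_j .$$
Apply (7) and complete the square in $\vartheta$. The lower limit of the cost divided by $s^2$ is then at least
$$\sum_j\Big(\sqrt{2\nu\mu_j}\,\mathbb E\partial_jp_j-\frac{\nu^2}4\,\mathbb E(\mathcal Ap_j)^2\Big).\tag{19}$$

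*Step 3: the reduced value.* Take $\nu=1$ and $p_j(x)=\sigma_jx_j$, and write $\Omega(p)=\sum_jp_j\Omega_j$. For the linearized system,
$$-p\cdot v=-\delta q^\top\Omega(p)\bar u-\bar q^\top\Omega(p)\delta u\le|\delta X|^2+\tfrac14\big(|\Omega(p)\bar u|^2+|\Omega(p)\bar q|^2\big).$$
The plan is deterministic, so (18) bounds the expectation by $\mathbb E|\delta X|^2+|\bar X|^2$. Step 2 applies, and (19) equals $2S-S/2=\Lambda$. Hence $V_{app}\sim\Lambda s^2$, and Step 1 gives $\liminf V_{app}/V\ge1$.

*Step 4: the true value.* Here $p\cdot v=q^\top\Omega(p)u$, so Step 2 applies if the operator norm satisfies $\|\Omega(p(x))\|\le2$ for every $x$.

We use Tropp's inequality [18]. For independent uniform signs $\varsigma_j$ and $m\times m$ matrices $B_j$ with $\|\sum B_jB_j^\top\|\le\sigma^2$ and $\|\sum B_j^\top B_j\|\le\sigma^2$,
$$\mathbb P\Big(\Big\|\sum\varsigma_jB_j\Big\|\ge t\Big)\le2m\,e^{-t^2/(2\sigma^2)}.$$
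With $\operatorname{sgn}0=1$, put
$$t_0=\sqrt{8\log(8m)},\qquad\Sigma_j(x)=\sum_{i\le j}\sigma_i\operatorname{sgn}(x_i)\Omega_i,\qquad\psi_j(x)=\operatorname{sgn}(x_j)\,\mathbf 1\big\{\|\Sigma_i(x)\|\le t_0\text{ for all }i<j\big\}.$$
By (18), Tropp's inequality and Lévy's maximal inequality, each indicator vanishes with Gaussian probability at most $4me^{-t_0^2/8}=1/2$. The matrix $\sum_j\sigma_j\psi_j\Omega_j$ is the sum stopped when its norm first exceeds $t_0$. Each increment has norm at most $2$, so the stopped sum has norm at most $2K$, where $K=1+t_0/2$.

Let $\mathcal T\psi(x)=\mathbb E\psi(x/2+\sqrt3\,G_0/2)$, and set $p_j=\sigma_j\mathcal T\psi_j/K$. These functions are smooth with bounded derivatives, and convexity gives $\|\Omega(p)\|\le2$.

The operator $\mathcal T$ multiplies Hermite polynomials of degree $d$ by $2^{-d}$. The indicator in $\psi_j$ does not depend on $x_j$, so
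$$\mathbb E\,\partial_j\mathcal T\psi_j=\tfrac12\,\mathbb E(x_j\psi_j)\ge\tfrac14\sqrt{2/\pi}.$$
Moreover $\psi_j$ depends only on $x_1,\dots,x_j$, whose rates are at most $\mu_j$. Its Hermite expansion therefore gives
$$\|\mathcal A\mathcal T\psi_j\|_2\le\mu_j\max_{d\in\mathbb N}d\,2^{-d}=\mu_j/2.$$
With $\nu=K^{2/3}$, expression (19) is at least
$$\Big(\frac{\sqrt\nu}{\sqrt{2\pi}\,K}-\frac{\nu^2}{8K^2}\Big)S\ge\frac S{4K^{2/3}}=\frac\Lambda{6K^{2/3}} .$$
This proves the upper bound on the ratio.

*Step 5: sharpness.* Let $J$ be the rotation of the plane by a right angle, and take
$$\Omega_j=\bigoplus_{\varsigma\in\{\pm1\}^k}\varsigma_jJ,\qquad m=2^{k+1}.$$
Every diagonal entry of $M(N)$ equals $\operatorname{tr}N$. By convexity, $\operatorname{tr}M(N)^{-1/2}\ge k/\sqrt{\operatorname{tr}N}$, so $\Lambda\ge3(k/2)^{2/3}$.

Now fix $c=k^{1/3}$. In each block of length $\tau$, perform one loop of Step 1 in the plane indexed by $\varsigma=-\operatorname{sgn}Y$. Choose $a\perp b$ in this plane with $|a|^2=|b|^2=a^\top Jb=\tau cs^2$. The effort per unit time is at most $2(1+\eta)cs^2$, and every coordinate follows
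$$Y_j\mapsto Y_j-\tau cs^2\operatorname{sgn}Y_j+\varepsilon\xi,\qquad\xi\sim\mathcal N(0,\tau).$$
Put $t=\tau c^2s$. The identity $\cosh(x-t)=e^{-t}\cosh x+e^{-x}\sinh t$ shows that one block takes $E=\mathbb E\cosh(cY_j/s)$ to at most $e^{-t/2}E+e^{t/2}\sinh t$. Hence $E\le2+o(1)$ in all blocks, and $\mathbb EY_j^2\le(2+o(1))s^2/c^2$. Letting $\eta\downarrow0$ gives
$$\limsup V/s^2\le2c+2k/c^2=4k^{1/3}.$$
The lower limit of $V_{app}/V$ is therefore at least $\frac34\,2^{-2/3}k^{1/3}>0.4\,k^{1/3}$. ∎

## References

1. Berret, B. & Jean, F. Stochastic optimal feedforward-feedback control for partially observable sensorimotor systems. arXiv:2603.04994 (2026).
2. Bryson, A. E. & Ho, Y. C. *Applied Optimal Control* (Blaisdell, 1969).
3. Berret, B. & Jean, F. Efficient computation of optimal open-loop controls for stochastic systems. *Automatica* **115**, 108874 (2020).
4. Leparoux, C., Bonalli, R., Hérissé, B. & Jean, F. Statistical linearization for robust motion planning. *Systems Control Lett.* **189**, 105825 (2024).
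5. Coron, J.-M. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* **5**, 295–312 (1992).
6. Fleming, W. H. Stochastic control for small noise intensities. *SIAM J. Control* **9**, 473–517 (1971).
7. Mohamed, M. N. G., Chakravorty, S. & Shell, D. A. Experiments with tractable feedback in robotic planning under uncertainty: insights over a wide range of noise regimes. arXiv:2002.10505 (2020).
8. Bozkurt, B., Mahajan, A., Nayyar, A. & Ouyang, Y. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814 (2026).
9. Maynard-Zhang, L. et al. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412 (2026).
10. Arapostathis, A., Biswas, A. & Borkar, V. S. Controlled equilibrium selection in stochastically perturbed dynamics. arXiv:1504.04889 (2015).
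11. Karatzas, I. A class of singular stochastic control problems. *Adv. Appl. Probab.* **15**, 225–254 (1983).
12. Cai, J., Rosenbaum, M. & Tankov, P. Asymptotic lower bounds for optimal tracking: a linear programming approach. *Ann. Appl. Probab.* **27**, 2455–2514 (2017).
13. Åström, K. J. & Bernhardsson, B. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *Proc. 41st IEEE Conf. Decision and Control* (2002).
14. Bensoussan, A. *Stochastic Control of Partially Observable Systems* (Cambridge University Press, 1992).
15. Shapere, A. & Wilczek, F. Efficiencies of self-propulsion at low Reynolds number. *J. Fluid Mech.* **198**, 587–599 (1989).
16. Willems, J. C. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Autom. Control* **16**, 621–634 (1971).
17. Bismut, J.-M. Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44**, 384–404 (1973).
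18. Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434 (2012).
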